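# Dimension-Free Error Bounds for Bayesian Constraint Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equality constraints are often imposed on a posterior through an exponential penalty with a small scale $\lambda$. Existing bounds on the resulting error are asymptotic, require smoothness, and have constants that depend on the model in an unspecified way. We prove a bound that is linear in $\lambda$, holds for every $\lambda>0$, is uniform over Lipschitz functions, and does not involve the dimension of the parameter. Differentiability is replaced by a one-sided convexity condition, which allows discontinuous densities, multimodal posteriors and curved constraints. The bound is attained up to a universal constant. For isotropic log-concave posteriors under $s$ linear constraints, the worst-case ratio of the error to $\lambda$ is $s^2$ up to logarithmic factors. We also give a second-order bound under strong log-concavity, and show that the rate originally stated for constraint relaxation is false.

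## 1 Introduction

Many statistical models restrict a parameter $\theta\in\mathbb R^r$ to the solution set $\mathcal D$ of $s<r$ equations $\nu(\theta)=0$. Familiar cases are contrasts that sum to zero, probabilities that sum to one, and orthonormal factors. Duan et al. (2018) proposed multiplying the unconstrained posterior density $f$ by $\exp(-\|\nu(\theta)\|_1/\lambda)$, so that standard samplers apply. Their main result, Theorem 3, compares the relaxed and sharply constrained expectations of a function $g$. Let $m(x)$ and $G(x)$ be the co-area integrals of $f$ and $gf$ over the level set $\{\nu=x\}$. The theorem states that the error vanishes if $m$ and $G$ are continuous near zero, and that it is $O(\lambda/|\log\lambda|^s)$ if they are differentiable at zero.

Three difficulties remain. First, the result is asymptotic for one model and one function, so it does not say how $\lambda$ should change with the dimension, the number of constraints or the sample size. Second, the hypotheses on $m$ and $G$ are hard to check, and differentiability can fail under lasso priors or order restrictions. Third, the logarithmic gain is incorrect, as we show in Section 5.

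A considerable literature studies limits of this kind, going back to Hwang (1980). The closest result is that of De Bortoli and Desolneux (2021), who obtain the rate $O(\lambda)$ in Wasserstein distance when $\nu$ is smooth with full rank, $\mathcal D$ is compact, and $f$ is Lipschitz and positive on $\mathcal D$. Hasenpflug et al. (2022) treat higher Wasserstein distances for smooth potentials. Ievlev (2026) and Larsson (2026) give asymptotics near stratified and singular sets. In approximate Bayesian computation, Barber et al. (2015) obtain a second-order bias when the analogues of $m$ and $G$ are both smooth. All of these results concern a fixed model, and Rosen and Xu (2026) point to the lack of uniformity in the sample size as an obstacle for relaxation methods. Dolera and Mainini (2023) bound the Wasserstein distance between conditional distributions, but through derivatives of the density.

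Our approach is to move mass between level sets by optimal transport, without differentiating the density. We build on the displacement convexity of McCann (1997), which gives a transport proof of the theorem of Prékopa (1973) that marginals of log-concave densities are log-concave. Eldan and Klartag (2014) and Cordero-Erausquin (2017) use related convexity deficits to control transport costs. The additional step here is to show that one concentration inequality for the unconstrained posterior passes to every level set, and then forces the conditional distributions to vary at a linear rate.

The main result of this article, Theorem 2, is a nonasymptotic error bound with a universal constant and no dependence on $r$. To our knowledge it is the first such bound for constraints of measure zero. It needs no continuity of $f$, $m$ or $G$, and its dependence on the number of constraints is optimal. In exchange, we assume that $g$ is Lipschitz and that $-\log f$ has a bounded convexity defect. Singular constraint sets are not treated.

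## 2 Relaxation Methodology

### 2.1 Notation and Framework

Throughout, $C$ and $c$ denote positive universal constants that may change from line to line, and $\rho(g)=\int g\,d\rho$. Let $\Pi$ be the unconstrained posterior, with density $f$.

We use the value of the constraint as a coordinate. Let $M$ be either a Euclidean space, in which case $K=0$, or a compact connected Riemannian manifold without boundary whose Ricci curvature is at least $-K$, with $K\ge0$. Write $d_M$ for its distance and $dy$ for its volume. Let $\Omega\subset\mathbb R^s$ be a convex neighborhood of zero, and let
$$\Psi:\Omega\times M\to\nu^{-1}(\Omega),\qquad \nu(\Psi(x,y))=x,$$
be a $C^1$ diffeomorphism. We identify $\theta$ with $z=(x,y)$. For now $f$ vanishes outside $\nu^{-1}(\Omega)$; this restriction is removed after Theorem 2.

Fix $p\in\{1,2\}$ and a Euclidean norm $|\cdot|$ on $\mathbb R^s$, and put
$$d(z,z')=\{|x-x'|^p+d_M(y,y')^p\}^{1/p}.$$
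A *segment* is a path $\gamma_t=((1-t)x_0+tx_1,\,y_t)$, $0\le t\le1$, where $y_t$ is a minimizing geodesic of constant speed.

Write the density of $\Pi$ with respect to $dx\,dy$ as $e^{-V}$, where $V:\mathbb R^s\times M\to\mathbb R\cup\{\infty\}$ is Borel. We assume that $V\ge b_1d(\cdot,z_0)-b_2$ for some $z_0$, $b_1>0$ and $b_2$. This only ensures that integrals converge, and $b_1,b_2$ enter no bound. It holds for every log-concave density and every bounded density with bounded support.

The density of $\nu(\theta)$ is $m(x)=\int e^{-V(x,y)}dy$. When $m(x)>0$, let $\Pi_x$ be the distribution on $\{x\}\times M$ with density $e^{-V(x,\cdot)}/m(x)$. By the co-area formula, $\Pi_0$ is the sharply constrained posterior of Duan et al. (2018). Let $\xi\in\mathbb R^s$ have density $2^{-s}e^{-\|x\|_1}$. The relaxed posterior satisfies
$$\tilde\Pi_\lambda(g)=\frac{E[m(\lambda\xi)\,\Pi_{\lambda\xi}(g)]}{E[m(\lambda\xi)]}.\tag{1}$$

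### 2.2 Constructing the Coordinates

Suppose first that $\nu(\theta)=A\theta-b$ with $A$ of rank $s$, as for a simplex or a line. Take $\Omega=\mathbb R^s$, $M=\ker A$, $\Psi(x,y)=A^+(b+x)+y$ and $|x|=\|A^+x\|_2$, where $A^+$ is the pseudoinverse. Then $\|\theta-\theta'\|_2\le d\le\sqrt2\,\|\theta-\theta'\|_2$, and $V=-\log f$ up to an additive constant.

For the Stiefel manifold $\mathcal V(n,k)$ with $n>k$, we have $\nu(\theta)=\theta^T\theta-I$, with symmetric matrices identified with their upper triangles. The sphere is the case $k=1$. Take $\Psi(x,y)=y(I+x)^{1/2}$ and $\Omega=\{\|x\|_{\rm op}\le1/2\}$, and let $|x|$ be the Frobenius norm. Give $M=\mathcal V(n,k)$ its canonical metric, for which $K=0$. For $p=1$ the map $\Psi$ is 2-Lipschitz. Its Jacobian is proportional to $\det(I+x)^{(n-k-1)/2}$ (Chikuse, 2003), which is log-concave in $x$.

More generally, let $\nu$ be smooth and proper, with full rank on a connected set $\mathcal D$. Ehresmann's fibration theorem then provides $\Psi$, with $M=\mathcal D$ and $\Omega$ a small closed ball.

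## 3 Theory

We first recall two notions from optimal transport and the convexity result on which the analysis rests.

**Definition 1.** The Wasserstein distance $W_p(\rho,\rho')$ is the infimum of $\{E\,d(Z,Z')^p\}^{1/p}$ over couplings of $Z\sim\rho$ and $Z'\sim\rho'$. The relative entropy is $H(\rho\mid\rho')=\int\log(d\rho/d\rho')\,d\rho$, and is infinite if $\rho$ is not absolutely continuous with respect to $\rho'$.

**Theorem 1 (Displacement convexity).** *Let $1<p'\le2$. Let $\rho_0,\rho_1$ be probability densities on $M$ with finite second moments and finite $\operatorname{Ent}(\rho_i)=\int\rho_i\log\rho_i\,dy$. There is a random minimizing geodesic $(Y_t)$, whose endpoints couple $\rho_0$ and $\rho_1$ optimally for the cost $d_M^{p'}$, such that $Y_t$ has a density $\rho_t$ with*
$$\operatorname{Ent}(\rho_t)\le(1-t)\operatorname{Ent}(\rho_0)+t\operatorname{Ent}(\rho_1)+\tfrac12K\,t(1-t)\,E\,d_M(Y_0,Y_1)^2.$$

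For $p'=2$ this goes back to McCann (1997) and Cordero-Erausquin et al. (2001). For other exponents, see Ambrosio et al. (2008, Proposition 9.3.9) in Euclidean space. On manifolds it is the entropy form of the curvature-dimension condition with exponent $p'$ (Kell, 2017; Akdemir et al., 2021).

We describe the posterior through three conditions.

(*a*) For some $\ell\ge0$ and every segment,
$$V(\gamma_t)\le(1-t)V(\gamma_0)+tV(\gamma_1)+\ell\,t(1-t)\,d(\gamma_0,\gamma_1)^p .$$

(*b*) For some $\sigma>0$ and every probability measure $\rho$,
$$W_p(\rho,\Pi)^p\le\sigma^p\{H(\rho\mid\Pi)+1\}.$$

The departure from convexity at the scale of the posterior is
$$\kappa=1+\sigma^p\{\ell+\tfrac12K\operatorname{diam}(M)^{2-p}\},$$
where the last term is omitted if $K=0$.

(*c*) For some $h\ge s\log(16\kappa)$ and some convex body $B=-B$ in $\mathbb R^s$, we have $m\ge e^{-h}\sup m$ on $B$.

Let $\|\cdot\|_B$ be the norm with unit ball $B$, and put $\omega=E\|\xi\|_B$.

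Condition (*c*) can be met whenever $m$ is bounded away from zero near the origin. Condition (*b*) with $p=1$ always holds for some $\sigma$, because $\Pi$ has exponential tails.

More precisely, suppose that $\Pi$ satisfies the Poincaré inequality $\operatorname{var}_\Pi(g)\le C_P\,\Pi(\|\nabla g\|^2)$ on the Riemannian product $\mathbb R^s\times M$. Then $\Pi(\exp\{g/\sqrt{C_P}\})\le3$ for centered $g$ with $\|\nabla g\|\le1$ (Bobkov and Ledoux, 1997). The variational formula for entropy gives (*b*) with $p=1$ and $\sigma=2\sqrt{C_P}$. For $p=2$, condition (*b*) follows from a logarithmic Sobolev inequality (Otto and Villani, 2000).

Condition (*a*) is one-sided. A convex term contributes nothing to $\ell$, however steep it is, and it may take the value $\infty$. An $L$-Lipschitz term contributes $2L$ when $p=1$. Table 1 lists the resulting values for the coordinates of Section 2.2.

| Constraint | $-\log f$ | $p$ | $\ell$ |
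|---|---|---|---|
| Affine | convex | 1 or 2 | $0$ |
| Affine | convex plus $L$-Lipschitz | 1 | $2L$ |
| Affine | convex plus a term with Hessian $\succeq-LI$ | 2 | $L/2$ |
| Sphere or Stiefel | convex in $\theta^T\theta$, plus $L$-Lipschitz in $\theta$ | 1 | $4L$ |
| Smooth, compact, connected | Lipschitz | 1 | finite |

Table 1: Posteriors that satisfy condition (*a*).

Our main result is the following.

**Theorem 2.** *Assume (a)–(c). For every $\lambda>0$ and every $g$ that is 1-Lipschitz with respect to $d$,*
$$\big|\tilde\Pi_\lambda(g)-\Pi_0(g)\big|\le C\,\kappa\,\sigma\,h^{1+1/p}\,\omega\,\lambda.\tag{2}$$
*If $\varepsilon=\kappa h\omega\lambda\le c$, then also*
$$\big|\tilde\Pi_\lambda(g)-\Pi_0(g)\big|\le C\varepsilon\,\big\{\sigma+\Pi_0(|g-\Pi_0(g)|)\big\}.\tag{3}$$

Neither $r$ nor any upper bound on derivatives of $f$ appears. The model enters only through $\kappa$, $\sigma$ and the $s$-dimensional density $m$. The proof also shows that $m$ and $G$ satisfy a Lipschitz bound at zero, so their continuity there is a conclusion and need not be assumed. The only property of $\xi$ that is used is that its density is even and log-concave. The theorem therefore also covers squared penalties such as those of Presman and Xu (2023).

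For a curved constraint, $f$ may have mass outside $S=\nu^{-1}(\Omega)$. In that case, scale $f$ so that $\int_Sf=1$ and apply Theorem 2 to its restriction to $S$. The proof gives $E[m(\lambda\xi)]\ge m(0)/2$ when $\varepsilon\le c$. If $\Omega$ contains $\{\|x\|_1\le d_0\}$, the mass outside $S$ therefore adds at most
$$\frac{2e^{-d_0/\lambda}}{(2\lambda)^s\,m(0)}\int_{S^c}|g-\Pi_0(g)|\,f\,d\theta$$
to the error. With the last row of Table 1, this recovers the rate of De Bortoli and Desolneux (2021) for connected $\mathcal D$. Theorem 2 is proved in Appendix A, and the remaining results in Appendix B.

## 4 Log-Concave Posteriors with Linear Constraints

In this section $\nu(\theta)=A\theta-b$ and $f$ is log-concave. This includes logistic, Poisson and quantile regression with Gaussian, lasso or fused lasso priors, under any number of convex inequality restrictions. Lipschitz constants now refer to the Euclidean norm of $\theta$. Here $\kappa=1$, and $h$ and $\omega$ can be replaced by familiar posterior summaries.

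**Corollary 1.** *Let $\Sigma$ be the covariance matrix of $\nu(\theta)$ under $\Pi$. Suppose that $\Pi\{v^T\nu(\theta)\ge0\}\ge\alpha>0$ for all $v\in\mathbb R^s$. Then, for every $\lambda>0$ and every 1-Lipschitz $g$,*
$$\big|\tilde\Pi_\lambda(g)-\Pi_0(g)\big|\le C\,\alpha^{-1}\{s+\log(1/\alpha)\}^2\,\big(C_P\operatorname{tr}\Sigma^{-1}\big)^{1/2}\,\lambda .$$

Consider a sequence of posteriors based on $n$ observations, with $C_P=O(1/n)$, $\operatorname{tr}\Sigma^{-1}=O(n)$, and $s$ and $1/\alpha$ bounded. The error is then $O(\lambda)$ uniformly in $n$ and $r$. It is negligible on the posterior scale $n^{-1/2}$ as soon as $\lambda=o(n^{-1/2})$.

We next determine the cost of many constraints. Call $\Pi$ isotropic if it has mean zero and identity covariance. Let $\mathcal E(r,s)$ be the supremum of $|\tilde\Pi_\lambda(g)-\Pi_0(g)|/\lambda$ over all isotropic log-concave $\Pi$ on $\mathbb R^r$, all $\nu(\theta)=A\theta$ with $AA^T=I_s$, all 1-Lipschitz $g$ and all $\lambda>0$. Let $\psi_r^2$ be the supremum of $C_P$ over these $\Pi$.

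**Corollary 2.** *There is a universal constant $\beta$ such that, for all $r>s\ge1$,*
$$c\,s^2\le\mathcal E(r,s)\le C\,\psi_r\,s^2\log^\beta(s+1).$$

Klartag (2023) proved that $\psi_r^2\le C\log r$. Klartag and Lehec (2026) report that this logarithm has since been removed, which makes the upper bound free of $r$; we do not use that fact. The upper bound does use an estimate from the preprint of Bizeul and Klartag (2025), stated in Appendix B. Without it, Corollary 1 gives $C\psi_rs^{5/2}$.

For smooth $g$, the symmetry of the kernel can give a faster rate. The next result shows that it is enough to control the error in the normalizing constant,
$$\delta_\lambda=\big\{1-E[m(\lambda\xi)]/m(0)\big\}_+ .$$

**Theorem 3.** *Suppose that $f(\theta)\exp\{\|\theta\|_2^2/(2\tau^2)\}$ is log-concave. Suppose that $m\ge e^{-h}m(0)>0$ on a convex body $B=-B$, where now $h\ge1$ is arbitrary, and put $\omega=E\|\xi\|_B$. If $h\omega\lambda\le c$, then every $C^2$ function $g:\mathbb R^r\to[0,1]$ with $\|\nabla^2g\|_{\rm op}\le\tau^{-2}$ satisfies*
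$$\big|\tilde\Pi_\lambda(g)-\Pi_0(g)\big|\le4\delta_\lambda+C(h\omega\lambda)^2.$$
*The right side depends only on $m$ and the choice of $B$ and $h$. It is $o(\lambda)$ if $m$ is differentiable at zero. It is $O(\lambda^2)$ for Lebesgue almost every $b$ in the support of $A\theta$.*

Thus the error is of second order at almost every level of the constraint, even when $f$ is discontinuous, and no hypothesis on $G$ is needed.

## 5 Two Extremal Posteriors

Our first example attains (2) up to a universal constant, for both values of $p$ and with $g$ linear. Let $\theta=(x,y)\in\mathbb R^s\times\mathbb R$, $\nu(\theta)=x$ and $R=\sqrt s\,\|x\|_2$. Consider the log-concave density
$$f(x,y)\propto\exp\big\{-(s^{-1/p}y+R/2)_+\big\}\,\mathbb 1\{|y|^p+R\le s\}.\tag{4}$$

**Proposition 1.** *For all sufficiently large $s$, the density (4) satisfies (a)–(c) with $\kappa=1$, $\sigma\le C$, $h=3s$ and $\omega\le3$. For $g(x,y)=y$,*
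$$\lim_{\lambda\to0}\lambda^{-1}\big|\tilde\Pi_\lambda(g)-\Pi_0(g)\big|\ge c\,s^{1+1/p}.$$

Our second example concerns the hypotheses of Duan et al. (2018). If $m$ and $G$ are differentiable at zero, their linear terms cancel in (1) by symmetry, and the error is $o(\lambda)$. Nothing stronger holds in general.

Let $\eta$ be continuous and increasing on $[0,\infty)$ with $\eta(0)=0$, and put $\chi(x)=\int_0^{|x|}\eta$. On $\mathbb R^2$ take $\nu(x,y)=x$ and
$$f(x,y)\propto e^{-(x^2+y^2)/2}\,\mathbb 1\{y\ge\chi(x)\},\qquad g(x,y)=\Phi(y),$$
where $\Phi$ is the standard normal distribution function. Theorem 3 applies with $\tau=1$.

**Proposition 2.** *In this model $m$ and $G$ are positive and continuously differentiable, and $\tilde\Pi_\lambda(g)-\Pi_0(g)\ge c\,\lambda\,\eta(\lambda)$ for all sufficiently small $\lambda$.*

Taking $\eta(v)=|\log v|^{-1/2}$ near zero contradicts the rate $O(\lambda/|\log\lambda|^s)$. The original proof assigns the relaxed normalizing constant the order $|\lambda\log\lambda|^s$, whereas it is asymptotic to $(2\lambda)^sm(0)$.

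## Appendix A. Proof of Main Theorem

Put $\Delta=(d/\sigma)^p$ and $w=(W_p/\sigma)^p$. Both satisfy the triangle inequality with an extra factor 2. If $q$ is $\sigma^{-1}$-Lipschitz, then
$$|\rho(q)-\rho'(q)|\le w(\rho,\rho')^{1/p}\le1+w(\rho,\rho').\tag{5}$$
Let $m^*=\sup m$ and $a(x)=\log\{m^*/m(x)\}$. Thus $a\ge0$ everywhere, $a\le h$ on $B$, and $h\ge s\ge1$.

Call a probability measure on $\{x\}\times M$ *admissible over $x$* if it has a finite second moment and a density $\rho$ for which $\rho\log\rho$ and $\rho V$ are integrable. For such $\rho$, and Borel $u$ of at most linear growth, define
$$F(\rho)=\operatorname{Ent}(\rho)+\rho(V)+\log m^*=H(\rho\mid\Pi_x)+a(x)\ge0,$$
$$\Lambda_u(x)=\log\Big\{\frac1{m^*}\int e^{u(x,y)-V(x,y)}\,dy\Big\}.$$
Jensen's inequality gives
$$\Lambda_u(x)\ge\rho(u)-F(\rho),\tag{6}$$
with equality if $\rho\propto e^u\,\Pi_x$. By the growth assumption on $V$, the probability measure proportional to $(1+q)\Pi_x$ is admissible whenever $m(x)>0$ and $q\ge0$ is Lipschitz.

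**Lemma 1.** *Let $\rho_0,\rho_1$ be admissible over $x_0,x_1$, and let $t\in[0,1]$. Let $u,u_0$ be Borel functions of at most linear growth such that $u(\gamma_t)\ge u_0(\gamma_0)-t\Delta(\gamma_0,\gamma_1)$ on every segment. Then*
$$\Lambda_u\big((1-t)x_0+tx_1\big)\ge\rho_0(u_0)-(1-t)F(\rho_0)-tF(\rho_1)-t\kappa\,w(\rho_0,\rho_1).$$

*Proof.* Take $(Y_t)$ from Theorem 1, with $p'=2$ if $p=2$ and any $p'\in(1,2]$ if $p=1$. Let $\rho_t$ be the law of $\gamma_t=((1-t)x_0+tx_1,Y_t)$. Add the inequality of Theorem 1 to the expectation of (*a*), using $d_M^2\le\operatorname{diam}(M)^{2-p}d^p$ if $K>0$. This gives
$$F(\rho_t)\le(1-t)F(\rho_0)+tF(\rho_1)+t(\kappa-1)\,E\Delta(\gamma_0,\gamma_1).$$
Here $\rho_t$ is admissible, since its second moment is finite and $V$ is bounded below. By assumption, $\rho_t(u)\ge\rho_0(u_0)-tE\Delta(\gamma_0,\gamma_1)$. Hence (6) gives the claim with $E\Delta(\gamma_0,\gamma_1)$ in place of $w(\rho_0,\rho_1)$.

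If $p=2$, these two quantities are equal. If $p=1$, let $(Y_0',Y_1')$ be an optimal coupling for the cost $d_M$. Then
$$E\,d_M(Y_0,Y_1)\le\{E\,d_M(Y_0,Y_1)^{p'}\}^{1/p'}\le\{E\,d_M(Y_0',Y_1')^{p'}\}^{1/p'}.$$
The right side tends to $E\,d_M(Y_0',Y_1')$ as $p'\downarrow1$, by dominated convergence. ∎

The next lemma transfers (*b*) to measures on a single level set, although these are singular with respect to $\Pi$. It uses the dual form of (*b*), in the manner of Bobkov and Götze (1999).

**Lemma 2.** *Every admissible $\rho$ satisfies $w(\rho,\Pi)\le8h+3F(\rho)$.*

*Proof.* Let $\rho$ be admissible over $x$, and let $X$ have density $m$. Put $\bar a=E\,a(X)$ and $\bar w=E\,w(\Pi_X,\Pi)$. Both are finite by the growth assumption on $V$.

Let $\varphi_0,\varphi_1$ be bounded and continuous, with $\varphi_0(z)-\varphi_1(z')\le\Delta(z,z')$ and $\Pi(\varphi_1)=0$. By Kantorovich duality, $w(\rho,\Pi)$ is the supremum of $\rho(\varphi_0)$ over such pairs. Define the bounded Borel function
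$$u(z)=\inf_{z'}\{\varphi_1(z')/2+\Delta(z,z')\}.$$
Let $\Pi^u$ be the probability measure proportional to $e^u\,\Pi$. Since $u(z)\le\varphi_1(z')/2+\Delta(z,z')$, condition (*b*) gives
$$\log\Pi(e^u)=\Pi^u(u)-H(\Pi^u\mid\Pi)\le w(\Pi^u,\Pi)-H(\Pi^u\mid\Pi)\le1.$$
Set $t=1/(16\kappa)$. An affine change of variables yields
$$e\ge\Pi(e^u)=m^*\!\int e^{\Lambda_u(x')}dx'\ge t^s\,E\exp\big\{\Lambda_u((1-t)x+tX)+a(X)\big\}.\tag{7}$$

On any segment, and for any $z'$,
$$\varphi_1(z')\ge\varphi_0(\gamma_0)-2\Delta(\gamma_0,\gamma_t)-2\Delta(\gamma_t,z').$$
Since $\Delta(\gamma_0,\gamma_t)=t^p\Delta(\gamma_0,\gamma_1)$, it follows that $u(\gamma_t)\ge\varphi_0(\gamma_0)/2-t\Delta(\gamma_0,\gamma_1)$. Apply Lemma 1 with $u_0=\varphi_0/2$, $\rho_0=\rho$ and $\rho_1=\Pi_X$, noting that $F(\Pi_X)=a(X)$. The exponent in (7) is then at least
$$\tfrac12\rho(\varphi_0)-(1-t)\{F(\rho)-a(X)\}-\tfrac18\{w(\rho,\Pi)+w(\Pi_X,\Pi)\}.$$
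Now apply Jensen's inequality in (7), take the supremum over $(\varphi_0,\varphi_1)$, and use $1+s\log(1/t)\le2h$. We obtain
$$\tfrac38\,w(\rho,\Pi)\le2h+(1-t)\{F(\rho)-\bar a\}+\tfrac18\bar w.\tag{8}$$

Take $\rho=\Pi_x$ in (8) and integrate against $m(x)\,dx$. The middle term vanishes, so $\bar w\le8h$. Substituting this into (8) and using $\bar a\ge0$ gives $\frac38w(\rho,\Pi)\le3h+F(\rho)$. ∎

We now adapt the usual proof that a bounded convex function is locally Lipschitz.

**Lemma 3.** *Let $q\ge0$ be $\sigma^{-1}$-Lipschitz with $\Pi(q)\le C_1h$, and put $u=\log(1+q)$. There is $C_2\ge1$, depending only on $C_1$, such that*
$$\Lambda_u(x)-\Lambda_u(0)\le C_2\kappa h\|x\|_B\quad\text{for all }x,$$
$$\Lambda_u(x)-\Lambda_u(0)\ge-C_2\kappa h\|x\|_B\quad\text{for }x\in B.$$

*Proof.* Let $x_0$ satisfy $\Lambda_u(x_0)\ge-h$, and let $\rho_0\propto(1+q)\Pi_{x_0}$. We have $u\le1+q/6$. The equality case of (6), followed by (5) and Lemma 2, gives
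$$F(\rho_0)=\rho_0(u)-\Lambda_u(x_0)\le h+1+\tfrac16\{C_1h+1+8h+3F(\rho_0)\}.$$
Thus $F(\rho_0)\le C'h$, where primed constants depend only on $C_1$. For $x_1\in B$ we have $F(\Pi_{x_1})\le h$. Two applications of Lemma 2 therefore give $w(\rho_0,\Pi_{x_1})\le C''h$.

The function $u$ is $\sigma^{-1}$-Lipschitz and $d/\sigma\le1+\Delta$, so Lemma 1 applies with $u_0=u-t$ and $\rho_1=\Pi_{x_1}$. Since $\rho_0(u)-(1-t)F(\rho_0)\ge\Lambda_u(x_0)$, it gives
$$\Lambda_u\big((1-t)x_0+tx_1\big)\ge\Lambda_u(x_0)-C_2\kappa h\,t,\qquad x_1\in B,\ 0\le t\le1.\tag{9}$$

Because $u\ge0$, we have $\Lambda_u(0)\ge-a(0)\ge-h$. For $0\ne x\in B$, the lower bound follows from (9) with $x_0=0$, $x_1=x/\|x\|_B$ and $t=\|x\|_B$.

For the upper bound we may assume $\Lambda_u(x)>\Lambda_u(0)$, so that $\Lambda_u(x)\ge-h$. Apply (9) with $x_0=x$, $x_1=-x/\|x\|_B$ and $t=\|x\|_B/(1+\|x\|_B)$, for which $(1-t)x_0+tx_1=0$. ∎

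*Proof of Theorem 2.* After centering $g$ and dividing it by $\sigma$, we may assume that $g$ is $\sigma^{-1}$-Lipschitz and $\Pi_0(g)=0$.

We first bound its absolute moments. Let $g_0$ be a median of $g$ under $\Pi$. Let $\Pi^+$ and $\Pi^-$ be $\Pi$ conditioned on $\{g\ge g_0\}$ and on $\{g\le g_0\}$. Each has relative entropy at most $\log2$, so (*b*) and (5) give
$$\Pi(|g-g_0|)\le\Pi^+(g)-\Pi^-(g)\le4.$$
Lemma 2 gives $w(\Pi_0,\Pi)\le11h$. Hence $|g_0|\le\Pi_0(|g-g_0|)\le4+(11h)^{1/p}$, and
$$\Pi(|g|)+\Pi_0(|g|)\le Ch^{1/p}.\tag{10}$$

Lemma 3 therefore applies, with universal constants, to each $q\in\{0,g_+,g_-\}$. With $u=\log(1+q)$, put
$$I_q=E\exp\{\Lambda_u(\lambda\xi)-\Lambda_u(0)\}.$$
By (1), $\tilde\Pi_\lambda(1+q)=\Pi_0(1+q)\,I_q/I_0$. Lemma 3 gives, for every $x$,
$$1-C_2\kappa h\|x\|_B\le e^{\Lambda_u(x)-\Lambda_u(0)}\le e^{C_2\kappa h\|x\|_B},$$
since the left side is negative outside $B$.

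Borell's lemma (Borell, 1974) states that $E\exp\{\|\xi\|_B/(C_0\omega)\}\le2$ for a universal $C_0$, for every norm and every log-concave $\xi$. If $C_0C_2\varepsilon\le1$, Jensen's inequality then gives
$$1-C_2\varepsilon\le I_q\le2^{C_0C_2\varepsilon}.$$
Thus, for $\varepsilon\le c$, we have $I_0\ge1/2$ and $|I_q/I_0-1|\le C\varepsilon$. Writing $g=(1+g_+)-(1+g_-)$ yields
$$|\tilde\Pi_\lambda(g)|\le C\varepsilon\{2+\Pi_0(|g|)\}.$$
This proves (3). By (10), it also proves (2) when $\varepsilon\le c$.

Now let $\varepsilon>c$. The law $P_\lambda$ of $x$ under $\tilde\Pi_\lambda$ has density $e^{-a}/E\,e^{-a(\lambda\xi)}$ with respect to the law of $\lambda\xi$. Since relative entropy is nonnegative,
$$P_\lambda(a)\le-\log E\,e^{-a(\lambda\xi)}\le h-\log\Pr(\lambda\xi\in B).$$
Put $v=\max(1,2\lambda\omega)$. The density of $\xi$ is nonincreasing along rays from the origin. Together with Markov's inequality, this gives
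$$\Pr(\lambda\xi\in B)\ge v^{-s}\Pr(\lambda\xi\in vB)\ge v^{-s}/2.$$
Since $s\log v\le2s\lambda\omega\le2\varepsilon$, we get $P_\lambda(a)\le2h+2\varepsilon$. By (5), Lemma 2 and Jensen's inequality,
$$|\tilde\Pi_\lambda(g)-\Pi(g)|\le\{8h+3P_\lambda(a)\}^{1/p}\le Ch^{1/p}(1+\varepsilon).$$
With (10) and $\varepsilon>c$, this gives $|\tilde\Pi_\lambda(g)|\le Ch^{1/p}\varepsilon$, which is (2). ∎

## Appendix B. Proofs of the Remaining Results

We use two standard facts about a log-concave random variable on the line (Lovász and Vempala, 2007). Its density is at most the reciprocal of its standard deviation, and it exceeds its mean with probability at least $1/e$.

*Proof of Corollary 1.* Take $p=1$, $\kappa=1$ and $\sigma=2\sqrt{C_P}$, and let $X=\nu(\theta)$. By Prékopa's theorem $m$ is log-concave, so $\{m(x)m(x')\}^{1/2}\le m((x+x')/2)$. Integrating in $x$ and taking the supremum in $x'$ gives
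$$E\,e^{a(X)/2}\le2^s.\tag{11}$$
Put $h=3s+2\log(2/\alpha)$. By (11), the convex set $Q=\{a\le h\}$ has $\Pr(X\notin Q)\le\alpha/2$.

If $x\notin Q$, there is $v\ne0$ with $v^Tx'\le v^Tx$ for all $x'\in Q$. Then $\Pr(v^TX>v^Tx)\le\alpha/2$, and so $\Pr(0\le v^TX\le v^Tx)\ge\alpha/2$. The density bound gives $v^Tx\ge(\alpha/2)(v^T\Sigma v)^{1/2}$, whence $\|\Sigma^{-1/2}x\|_2\ge\alpha/2$.

Thus (*c*) holds with $B=\{\|\Sigma^{-1/2}x\|_2\le\alpha/3\}$. For this body, $\omega\le3\alpha^{-1}(2\operatorname{tr}\Sigma^{-1})^{1/2}$, and (2) gives the result. ∎

*Proof of Proposition 1.* Let $s\ge4$. The density is log-concave, so $\kappa=1$. Put $T=s-R$. On the support, the exponent in (4) is within 1 of $-R/2$. Hence $m(x)$ is within a factor $e$ of a constant multiple of $T^{1/p}e^{-R/2}$.

On $B=\{R\le s/2\}$ we therefore have $m\ge\frac12e^{-2-s/4}\sup m$. This gives (*c*) with $h=3s$ and $\omega=2s^{-1/2}E\|\xi\|_2\le2\sqrt2$.

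The density of $T$ is within a factor $e$ of a constant multiple of $T^{1/p}(1-T/s)^{s-1}e^{T/2}$ on $[0,s]$. This function is at most $T^{1/p}e^{-T/4}$, and it is at least $T/e$ on $[0,1]$. Hence $\Pi(e^{T/8})\le C$. For any $\rho$ with $H=H(\rho\mid\Pi)<\infty$, the variational formula for entropy gives $\rho(T)\le C(H+1)$.

Under $\Pi$, the vector $U=\sqrt s\,x/\|x\|_2$ is uniform on the sphere of radius $\sqrt s$, whose Ricci curvature is at least $1/2$. By the transport inequality of Otto and Villani (2000), the laws of $U$ under $\rho$ and $\Pi$ satisfy $W_2^2\le4H$. Moreover,
$$d\big((x,y),(U,0)\big)^p\le(T/\sqrt s)^p+T\le2T.$$
The triangle inequality now gives $W_p(\rho,\Pi)^p\le C(H+1)$, which is (*b*).

Let $\zeta(t_1,t_2)$ be the mean of the density proportional to $e^{-(v+t_1)_+}$ on $|v|\le t_2$. This function does not depend on $s$ and is $C^1$ near $(0,1)$. At that point $\partial_1\zeta=-\operatorname{cov}(v,\mathbb 1\{v>0\})<0$. We have
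$$\Pi_x(g)=s^{1/p}\,\zeta\big(R/2,\,(1-R/s)^{1/p}\big).$$
This is bounded on the support of $m$ and has a right derivative in $R$ at zero. Also $m$ is bounded, and is continuous and positive at zero. Dominated convergence in (1) gives
$$\frac{\tilde\Pi_\lambda(g)-\Pi_0(g)}{\lambda}\to s^{1/p}\Big\{\tfrac12\partial_1\zeta(0,1)-\tfrac1{ps}\partial_2\zeta(0,1)\Big\}\sqrt s\,E\|\xi\|_2 .$$
The term in braces is bounded away from zero for large $s$, and $\sqrt s\,E\|\xi\|_2\ge E\|\xi\|_1=s$. ∎

*Proof of Corollary 2.* We use the following estimate of Bizeul and Klartag (2025). Let $X$ be isotropic and log-concave in $\mathbb R^s$, let $Z$ be standard normal, and let $N$ be the gauge of a convex body with zero in its interior. Then $E\,N(Z)\le C\log^{\beta'}(s+1)\,E\,N(X)$ for a universal $\beta'$.

For the upper bound, $X=\nu(\theta)$ is isotropic, and we may take $\alpha=1/e$. Let $h\le Cs$ be as in the proof of Corollary 1, so that $a\le h$ near zero. Let $N$ be the gauge of $Q'=\{a\le2h\}$.

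If $a(x)<\infty$ and $t=\{1+a(x)/h\}^{-1}$, convexity gives $a(tx)\le2h$. Hence $N(x)\le1+a(x)/h$. By (11), $E\,a(X)\le2s\log2\le h$, so $E\,N(X)\le2$.

Let $B$ be one half of the closure of $Q'\cap(-Q')$. Then (*c*) holds with $2h$ in place of $h$, and $E\|Z\|_B\le4E\,N(Z)$. We may write $\xi_j=(2e_j)^{1/2}Z_j$, with $e_j$ independent standard exponential variables. Conditioning on the $e_j$ and using the contraction principle gives
$$\omega\le E\big[\max_j(2e_j)^{1/2}\big]\,E\|Z\|_B\le C\log^{\beta'+1/2}(s+1).$$
The upper bound now follows from (2) with $p=1$ and $\sigma=2\psi_r$.

For the lower bound, take (4) with $p=1$ and $s$ large. By rotational symmetry, $x$ is centered and uncorrelated with $y$. Its covariance is $v_1I$ with $v_1=\Pi(R^2)/s^2\ge1/4$. Also $\operatorname{var}(y)\le\Pi(T^2)\le C$. Standardizing $x$ and $y$ therefore reduces the limit in Proposition 1 by at most a universal factor. Appending independent normal coordinates gives any $r>s+1$.

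For the finitely many remaining values of $s$, take $\Pi$ standard normal and $g=|x_1|$. The ratio of the error to $\lambda$ then tends to 1. ∎

*Proof of Theorem 3.* Put $k_\pm=1\pm\{g-\Pi_0(g)\}/2$, so that $k_\pm\ge1/2$. Then
$$\nabla^2\log k_\pm\preceq\nabla^2k_\pm/k_\pm\preceq\tau^{-2}I,$$
so $k_\pm f$ is log-concave. By Prékopa's theorem, $G_\pm(x)=m(x)\Pi_x(k_\pm)/m(0)$ is log-concave. It satisfies $G_\pm(0)=1$, and $G_\pm\ge e^{-2h}$ on $B$.

Let $v_\pm$ be a supergradient of $\log G_\pm$ at zero. Then $G_\pm(x)\le\exp(v_\pm^Tx)$ for all $x$. The lower bound on $B$ and the symmetry of $B$ give $|v_\pm^Tx|\le2h\|x\|_B$. We use the symmetry of $\xi$, the inequality $\cosh(tv)-1\le t^2e^{|v|}$ for $0\le t\le1$, and Borell's lemma. They give, for $h\omega\lambda\le c$,
$$E\,G_\pm(\lambda\xi)\le E\cosh(2h\lambda\|\xi\|_B)\le1+C(h\omega\lambda)^2.$$

Write $I=E[m(\lambda\xi)]/m(0)$ and $D=\tilde\Pi_\lambda(g)-\Pi_0(g)$. By (1), $E\,G_\pm(\lambda\xi)=I(1\pm D/2)$. Using both signs,
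$$I\,|D|/2\le1-I+C(h\omega\lambda)^2.$$
This proves the bound if $I\ge1/2$. Otherwise $|D|\le1\le4\delta_\lambda$.

If $m$ is differentiable at zero, then
$$m(0)(I-1)=E\big[m(\lambda\xi)-m(0)-\lambda\,\xi^T\nabla m(0)\big].$$
Since $m$ is bounded, dominated convergence shows that this is $o(\lambda)$. It is $O(\lambda^2)$ if $m$ has a second-order Taylor expansion at zero. Changing $b$ translates $m$. By Alexandrov's theorem, the convex function $-\log m$ has such an expansion at almost every point of the interior of its domain, and suitable $B$ and $h$ exist at every interior point. The boundary of the domain has Lebesgue measure zero. ∎

*Proof of Proposition 2.* The function $\chi$ is convex and $C^1$. We have
$$m(x)\propto e^{-x^2/2}\{1-\Phi(\chi(x))\},\qquad\Pi_x(g)=\tfrac12\{1+\Phi(\chi(x))\}.$$
Hence $m$ and $G(x)=m(x)\Pi_x(g)$ are positive and $C^1$. Since $\chi$ increases with $|x|$,
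$$\tilde\Pi_\lambda(g)-\Pi_0(g)\ge\tfrac12\big\{\Phi(\chi(2\lambda))-\tfrac12\big\}\,\tilde\Pi_\lambda\{|x|\ge2\lambda\}.$$
By (1), the last probability tends to $e^{-2}$. Finally $\chi(2\lambda)\ge\lambda\eta(\lambda)$, which gives the claim. ∎
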